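\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{{\mathbf R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{{\hfill QED}\medskip}
\newcommand{\pf}[1]{\noindent{\bf #1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Spherical versus Hausdorff measure]
{Isodiametric bounds for the ratio of spherical to Hausdorff measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

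\begin{abstract}
Let $C(n,s)$ be the largest possible ratio of the $s$-dimensional spherical
measure of a subset of $\R^n$ to its Hausdorff measure. Jung's theorem gives
the bound $C(n,s)\le(2n/(n+1))^{s/2}$ recorded by Federer (1969). We express
$C(n,s)$ through an isodiametric problem for probability measures, and show
that a compact set attains it. For $n\ge2$, Federer's bound is optimal if and
only if $s\le1$, while $C(n,s)>1$ for every $0<s<n$.

For $0<s\le n-1$ we show that $\log C(n,s)$ is comparable, up to universal
factors, to $s(n-s+\log n)/n$. In each fixed codimension $n-s\ge1$, where
Federer's bound is of order $2^{n/2}$, the best constant lies between
$n^{1/6-o(1)}$ and $n^{1/4+o(1)}$. The upper bounds combine the isodiametric
variance bound with a transport-entropy inequality.
\end{abstract}
\maketitle

\noindent\emph{MSC2020 Classification 28A78, 52A40, 52A23, 60E15, 49Q22}

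\section{Introduction}

The subject of this article is the discrepancy between two standard ways of
measuring $s$-dimensional size. For $0<s\le n$ and $E\subseteq\R^n$, let
\begin{equation}\label{hausdorff}
\cH^s(E):=\lim_{\delta\to0}\ \inf\Big\{\sum_{i}(\diam U_i)^s\ \Big|\
E\subseteq\bigcup_{i=1}^\infty U_i,\ \diam U_i\le\delta\Big\}
\end{equation}
be the Hausdorff measure of $E$. The spherical measure $\cS^s(E)$ is defined
by the same formula, except that each $U_i$ must be a ball. The two measures
agree on rectifiable sets \cite[3.2.26]{Federer} and when $s=n$, but not in
general. By Jung's theorem \cite{Jung}, a set of unit diameter fits in a ball
of radius $r_n:=\sqrt{n/(2n+2)}$. This gives the classical comparison
\begin{equation}\label{federer}
\cH^s\le\cS^s\le(2r_n)^s\,\cH^s=\Big(\frac{2n}{n+1}\Big)^{s/2}\cH^s;
\end{equation}
see Federer \cite[2.10.6]{Federer}. An example of Besicovitch
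\cite{Besicovitch} shows that the constant cannot be lowered when
$(n,s)=(2,1)$. We study the best constant
\begin{equation}\label{best}
C(n,s):=\sup\Big\{\frac{\cS^s(E)}{\cH^s(E)}\ \Big|\ E\subseteq\R^n,\
0<\cH^s(E)<\infty\Big\}
\end{equation}
for all $n$ and $s$. To our knowledge, neither the range of optimality of
\eqref{federer} nor the size of $C(n,s)$ has been determined before.

Our point of departure is the work of Lim and McCann \cite{LimMcCann}, who
mention the role of $r_n$ in \eqref{federer}. They recast Jung's theorem as a
sharp bound on the variance of a probability measure $\mu$ on $\R^n$,
\begin{equation}\label{LM}
\Var(\mu):=\min_{z\in\R^n}\int|x-z|^2d\mu(x)\le r_n^2\,(\diam\spt\mu)^2,
\end{equation}
and prove similar bounds for other recentered moments. The constant
\eqref{best} solves a problem of the same kind, in which dispersion is
measured at all centers and all scales at once. We write $B(z,r)$ for the
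closed ball with center $z$ and radius $r>0$.

\begin{definition}[The $s$-radius of a measure]
Let $\mu$ be a compactly supported Borel probability measure on $\R^n$. Its
{\em $s$-radius} $R_s(\mu)$ is the largest $R\ge0$ such that
\begin{equation}\label{frostman}
R^s\mu(B(z,r))\le r^s\qquad\text{for all }z\in\R^n\text{ and }r>0.
\end{equation}
We set $R(n,s):=\sup\{R_s(\mu)\mid\diam\spt\mu\le1\}$.
\end{definition}

\begin{theorem}[An isodiametric formula for the best constant]\label{T:formula}
For $0<s\le n$ the supremum defining $R(n,s)$ is attained, and
\begin{equation}\label{formula}
C(n,s)=(2R(n,s))^s.
\end{equation}
Moreover, there is a compact set $E\subseteq\R^n$ with $\cH^s(E)=1$ and
$\cS^s(E)=C(n,s)$.
\end{theorem}

\begin{remark}[Between Jung's theorem and the isodiametric inequality]
\label{R:basic}
Since $\mu(B)\le1$ for each ball $B$, the radius $R(n,s)$ is nonincreasing in
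$s$. It is also nondecreasing in $n$. A ball containing $\spt\mu$ has radius
at least $R_s(\mu)$, and the uniform measure on a ball of radius $1/2$ has
$R_n(\mu)=1/2$. Hence $1/2\le R(n,s)\le r_n$. When $s=n$, condition
\eqref{frostman} bounds the density of $\mu$, and forces $\spt\mu$ to have at
least the volume of a ball of radius $R$. The isodiametric inequality
therefore gives $R(n,n)=1/2$.
\end{remark}

\subsection{Regular simplices are extremal only up to dimension one}\ \\

Measures on the regular simplex maximize all the moments considered in
\cite{LimMcCann}. For the $s$-radius this holds only up to a threshold, which
is the same in every ambient dimension. The ball, on the other hand, is not
extremal for any $s<n$.

\begin{theorem}[Cases of equality]\label{T:equality}
Let $n\ge2$ and $0<s\le n$.\\
(a) $C(n,s)=(2r_n)^s$ if and only if $s\le1$.\\
(b) $C(n,s)=1$ if and only if $s=n$.
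\end{theorem}

In particular, \eqref{federer} is optimal for length in every $\R^n$, but is
not optimal for area in any $\R^n$.

\subsection{The ratio is small when the codimension is small}\ \\

Our main results describe $C(n,s)$ in high dimensions.

\begin{theorem}[Order of magnitude]\label{T:order}\ \\
(a) There are universal constants $c_1,c_2>0$ such that, for all $n\ge2$ and
$0<s\le n-1$,
\begin{equation}\label{order}
c_1\,\frac{s\,(n-s+\log n)}{n}\le\log C(n,s)\le
c_2\,\frac{s\,(n-s+\log n)}{n}.
\end{equation}
(b) Let $n\to\infty$ and $s=s(n)\in(0,n]$. Then $C(n,s)^{1/s}\to\sqrt2$ if and
only if $s/n\to0$, and $C(n,s)^{1/s}\to1$ if and only if $s/n\to1$.
\end{theorem}

Thus \eqref{federer} has the correct exponential rate exactly when $s=o(n)$.
The logarithm in \eqref{order} means that the best constant for hypersurface
measure is unbounded, but grows only like a power of the dimension. We can
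confine this power to a short interval.

\begin{theorem}[Polynomial growth in fixed codimension]\label{T:codim}
For each fixed $k\ge1$ there is a constant $A_k$ such that, as $n\to\infty$,
\begin{equation}\label{codim}
n^{1/6-o(1)}\le C(n,n-k)\le A_k\,n^{1/4}(\log n)^{k/2}.
\end{equation}
\end{theorem}

\begin{remark}[What volume alone gives]
Integrate \eqref{frostman} over the $r$-neighbourhood of $\spt\mu$, apply the
isodiametric inequality, and optimize in $r$. With \eqref{formula} this yields
$C(n,s)\le n^ns^{-s}(n-s)^{s-n}$, and in particular $C(n,n-1)\le en$. When
$\log n\le n-s=o(n)$, the logarithm of this bound is too large by a factor of
order $\log\frac n{n-s}$.
\end{remark}

\subsection{Epilog}\ \\

We have not found the exact exponent in \eqref{codim}, nor the numerical
value of $C(n,s)$ for any $1<s<n$. The exponent $1/4$ comes from Fathi's
transport form of the Blaschke--Santal\'o inequality \cite{Fathi}, which
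exploits only the vanishing of the barycenter. The exponent $1/6$ comes from
odd perturbations of degree three.

Condition \eqref{frostman} is the one in Frostman's lemma \cite{Mattila}, so
$R(n,s)$ is related to the isodiametric problem for Riesz capacities.
For that problem, Burchard, Choksi and Hess-Childs \cite{BCH} showed that
balls are not maximizers when the exponent $p>0$ is fixed and $n$ is large.
Clark and Laugesen \cite{CL} showed that they are maximizers when
$n-1\le p<n$. By Theorem \ref{T:equality}(b), our problem has no counterpart
to the latter range.

\subsection{Plan of the paper}\ \\

Section \ref{S:formula} proves Theorem \ref{T:formula} by a density argument
and a Cantor construction. After this, only probability measures need to be
considered. Section \ref{S:equality} treats the cases of equality. Section
\ref{S:upper} derives the upper bounds in Theorems \ref{T:order} and
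\ref{T:codim}. Section \ref{S:lower} constructs the examples which give the
lower bounds, and completes both proofs.

\section{Reduction to an isodiametric problem}\label{S:formula}

This section proves Theorem \ref{T:formula}. We abbreviate $R:=R(n,s)$.

We first note that $R$ is attained. After translations, a maximizing sequence
is supported in a fixed ball, so a subsequence converges weakly. The support
of the limit has diameter at most one. The limit satisfies \eqref{frostman}
for open balls by lower semicontinuity, hence also for closed balls.

The upper bound in \eqref{formula} rests on the standard upper density
estimate, c.f.\ \cite[2.10.18]{Federer}. We include its proof because the
balls are not centered.

\begin{proposition}[Comparison of the two measures]\label{P:compare}
For $0<s\le n$ we have $\cS^s\le(2R)^s\cH^s$ on $\R^n$.
\end{proposition}

\pf{Proof.} By normalization and scaling, the definition of $R$ says the
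following about finite measures $\nu$:
\begin{equation}\label{LP}
\nu(B)\le(\diam B)^s\text{ for all balls }B\ \Longrightarrow\
\nu(\R^n)\le(2R\diam\spt\nu)^s.
\end{equation}
Let $\cH^s(E)<\infty$. Enlarging $E$ without changing $\cH^s(E)$, we may
assume that it is Borel. The restriction $\nu$ of $\cS^s$ to $E$ is then a
finite Borel measure. Fix $t>1$. Let $E_j$ be the set of $x\in E$ such that
$\nu(B)\le t(\diam B)^s$ for every open ball $B\ni x$ of diameter less than
$1/j$. These sets increase with $j$ and are relatively closed in $E$.

We claim that $A:=E\setminus\bigcup_jE_j$ is $\nu$-null. Let $U\supseteq A$ be
open and $\delta>0$. Each point of $A$ lies in arbitrarily small closed balls
$B\subseteq U$ with $\nu(B)>t(\diam B)^s$. By Vitali's covering theorem
\cite[\S1.5.1]{EG}, there are disjoint balls $B_i$ of this kind, of diameter
at most $\delta$, such that
$A\subseteq\bigcup_{i\le N}B_i\cup\bigcup_{i>N}5B_i$ for every $N$. Here
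$5B_i$ is the concentric ball of five times the radius. Since
$\sum_i(\diam B_i)^s\le\nu(U)/t<\infty$, letting $N\to\infty$ and then
$\delta\to0$ gives $\nu(A)=\cS^s(A)\le\nu(U)/t$. Outer regularity yields
$\nu(A)\le\nu(A)/t$, which proves the claim.

Now let $F$ be closed with $\diam F<1/(2j)$, and let $\nu'$ be the restriction
of $\nu$ to $E_j\cap F$. Then $\nu'(B)\le t(\diam B)^s$ for all balls of
diameter less than $1/j$. The same holds for larger balls, because $F$ lies in
a ball of diameter less than $1/j$. So \eqref{LP} gives
$\nu(E_j\cap F)\le t(2R\diam F)^s$. Summing over fine covers of $E$ by closed
sets, we find $\nu(E_j)\le t(2R)^s\cH^s(E)$. Let $j\to\infty$ and $t\to1$.
\QED

To build an extremal set, we replace an optimal measure by a cloud of points,
then each point by a much smaller cloud, and so on. Because $s<n$, the small
clouds can be kept very far apart in comparison with their size.

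\begin{lemma}[Sparse discretization]\label{L:discrete}
Let $0<s<n$ and $\eps>0$. There is a set $P\subseteq\R^n$ of $N\ge2$ points,
with $0\in P$ and $\diam P\le1$, such that\\
(a) distinct points of $P$ are at least $N^{-1/s}/\eps$ apart;\\
(b) a ball of radius $r$ containing two or more points of $P$ contains at most
$(1+\eps)N(r/R)^s$ of them.
\end{lemma}

\pf{Proof.} Fix a small $\eta>0$, and convolve an optimal measure with the
uniform probability measure on $B(0,\eta)$. The result $\mu$ still satisfies
\eqref{frostman}. Its support has diameter at most $1+2\eta$, and its density
is bounded by some constant $L$. Choose $r_0\in(0,1]$ so that
$L(4r)^n\le(r/R)^s$ for $r\le r_0$, and put $h:=\eta r_0/\sqrt n$.

Partition $\R^n$ into half-open grid cubes $Q$ of side $h$. For a large
integer $q$, each cube contains $q^n$ points of the lattice
$(h/q){\mathbf Z}^n$. Put $T:=q^n/(Lh^n)$, and select
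$\lfloor T\mu(Q)\rfloor\le q^n$ of these points from each $Q$. The selected
set has diameter at most $1+4\eta$, and its cardinality $N$ satisfies
$N/T\to1$ as $q\to\infty$.

If $r\ge r_0$, the number of selected points in $B(z,r)$ is at most
$$T\mu(B(z,r+h\sqrt n))\le T\big((1+\eta)r/R\big)^s.$$
If $r<r_0$ and the ball contains two selected points, then $2r\ge h/q$. The
number is then at most $(4rq/h)^n=TL(4r)^n\le T(r/R)^s$. Finally, the
separation $h/q$ is of order $N^{-1/n}$, which is much larger than $N^{-1/s}$
as $q\to\infty$. Shrink the selected set by the factor $1+4\eta$ and translate
it to contain the origin. For $\eta$ small and then $q$ large, it has the
required properties.
\QED

\pf{Proof of Theorem \ref{T:formula}:} For $s=n$, Remark \ref{R:basic} and
Proposition \ref{P:compare} give $\cS^n=\cH^n$, and a suitable ball serves as
$E$. Let $s<n$. Apply Lemma \ref{L:discrete} with $\eps_j:=10^{-j}$ to obtain
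sets $P_j$ of $N_j$ points, $j\ge1$. Put $\ell_0:=1$ and
$\ell_j:=\ell_{j-1}N_j^{-1/s}$. Part (a) of the lemma implies
$\ell_j\le\eps_j\ell_{j-1}$. Define the compact set
$$E:=\Big\{\sum_{j\ge1}\ell_{j-1}p_j\ \Big|\ p_j\in P_j\Big\},$$
and let $m$ be the law of this sum when the $p_j$ are independent and uniform.

Fixing $p_1,\dots,p_j$ determines a subset of $E$, which we call a piece of
generation $j$. It contains the base point $\sum_{i\le j}\ell_{i-1}p_i$, and
its diameter is at most
$\sum_{i\ge j}\ell_i\le(1+2\eps_{j+1})\ell_j\le2\ell_j$. There are
$N_1\cdots N_j=\ell_j^{-s}$ such pieces, so $\cH^s(E)\le1$. Two pieces of
generation $j$ with the same parent have base points at least $\ell_j/\eps_j$
apart, so the pieces are at least $\ell_j/(2\eps_j)$ apart. In particular the
pieces of generation $j$ are disjoint, and each has mass $\ell_j^s$.

Suppose $m(B(z,r))>0$. Let $j$ be the first generation in which this ball
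meets at least two pieces. All the pieces of generation $j$ which it meets
have the same parent. Hence $r\ge\ell_j/(4\eps_j)$, and their base points lie
in $B(z,(1+8\eps_j)r)$. Lemma \ref{L:discrete}(b) gives
$$m(B(z,r))\le\ell_j^s(1+\eps_j)N_j\Big(\frac{(1+8\eps_j)r}{\ell_{j-1}R}\Big)^s
=(1+\eps_j)(1+8\eps_j)^s\frac{(2r)^s}{(2R)^s}.$$
Since $r\ge\ell_j$, we have $j\to\infty$ uniformly in $z$ as $r\to0$. Summing
over any cover of $E$ by small balls gives $\cS^s(E)\ge(2R)^s$. Together with
Proposition \ref{P:compare}, this forces $\cH^s(E)=1$ and $\cS^s(E)=(2R)^s$.
\QED

\section{Simplices, balls, and the cases of equality}\label{S:equality}

This section proves Theorem \ref{T:equality}. By \eqref{formula}, we must
decide when $R(n,s)=r_n$ and when $R(n,s)=1/2$. We use the equality case of
Jung's theorem \cite{Jung,LimMcCann}: if a compact set of diameter at most one
lies in no ball of radius less than $r_n$, then it contains the vertices of a
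regular $n$-simplex with unit edges.

It is convenient to scale this simplex so that its vertices $v_0,\dots,v_n$
are unit vectors. Then $\sum_iv_i=0$ and $v_i\cdot v_j=-1/n$ for $i\ne j$. The
edges have length $1/r_n=\sqrt{2+2/n}$, and the simplex is
$\{x\mid x\cdot v_i\ge-1/n\text{ for all }i\}$.
\medskip

\pf{Proof of Theorem \ref{T:equality}(a):} Let $\mu$ be normalized length on
the union of the segments $[0,v_i]$. This union has diameter $1/r_n$. We claim
that $\mu(B(z,r))\le r$ for every ball. Then $R(n,1)\ge r_n$, and Remark
\ref{R:basic} gives $R(n,s)=r_n$ for all $s\le1$.

Put $a_i:=z\cdot v_i$, so that $\sum_ia_i=0$ and $|a_i|\le|z|$. If the line
$\R v_i$ meets the ball, it does so in the points $tv_i$ with
$|t-a_i|\le b_i$, where $b_i^2=r^2-|z|^2+a_i^2$. When $|z|\le r$, the $i$-th
segment contributes length at most $a_i+b_i\le a_i+r$, and these bounds
average to $r$. When $|z|>r$, it contributes nothing unless $a_i>0$. In that
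case it contributes at most $2b_i\le2ra_i/|z|$, because
$$r^2a_i^2-|z|^2b_i^2=(|z|^2-r^2)(|z|^2-a_i^2)\ge0.$$
The average of $2\max\{a_i,0\}$ equals the average of $|a_i|$, which is at
most $|z|$. This proves the claim.

Conversely, suppose $R(n,s)=r_n$. Rescaling an optimal measure gives $\mu$
with $R_s(\mu)=1$ and $\diam\spt\mu\le1/r_n$. Its support lies in no ball of
radius less than one. By Jung's theorem we may therefore assume that
$\{v_0,\dots,v_n\}\subseteq\spt\mu\subseteq B(0,1)$.

Let $\delta>0$ be small, and let $x\in\spt\mu$ satisfy $|x|^2>1-\delta$. From
$|x-v_i|^2\le2+2/n$ we get $x\cdot v_i\ge-1/n-\delta/2$ for all $i$. Thus
$y:=x/(1+n\delta/2)$ is a convex combination $\sum_ip_iv_i$. Moreover
$$1-\max_ip_i\le\Big(1+\frac1n\Big)\Big(1-\sum_ip_i^2\Big)=1-|y|^2
\le(n+1)\delta.$$
So $y$ lies within $2(n+1)\delta$ of a vertex, and $x$ lies within
$3(n+1)\delta$ of it. The support of $\mu$ is therefore covered by
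$B(0,\sqrt{1-\delta})$ and $n+1$ balls of radius $3(n+1)\delta$. Hence
$$1\le(1-\delta)^{s/2}+(n+1)\big(3(n+1)\delta\big)^s.$$
As $\delta\to0$, this is possible only if $s\le1$.
\QED

For part (b) we perturb the ball so that its asymmetry is of first order,
while its diameter changes only at second order. This is the scaling which
appears in the quantitative isodiametric inequality \cite{MPP}.
\medskip

\pf{Proof of Theorem \ref{T:equality}(b):} We know that $C(n,n)=1$, so let
$s<n$. Constants in this proof may depend on $n$ and $s$, and volume is
normalized so that the unit ball has volume one. For small $\eps>0$ set
$$K:=\{\rho\theta\mid|\theta|=1,\ 0\le\rho\le1+\eps\theta_1^3\}.$$
Then $1\le\vol K\le2$, the first inequality being Jensen's. Consider boundary
points $\rho\theta$ and $-\rho'\theta'$, and put $a:=|\theta-\theta'|$. Since
$\theta_1^3$ is odd and $3$-Lipschitz,
$$|\rho\theta+\rho'\theta'|^2=(\rho+\rho')^2-\rho\rho'a^2
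\le(2+3\eps a)^2-a^2/2\le4+O(\eps^2).$$
Thus $\diam K\le2+O(\eps^2)$.

Next, there is $c>0$ such that $\vol(K\triangle B)\ge8c\eps$ for every ball
$B=B(z,r)$. Indeed, $\vol(K\triangle B)\le\eps$ forces $|z|+|r-1|=O(\eps)$.
The radial function of $B$ is then $r+z\cdot\theta+O(\eps^2)$. So, up to an
error $O(\eps^2)$, the volume of $K\triangle B$ is $n$ times the spherical
mean of $|\eps\theta_1^3-(r-1)-z\cdot\theta|$. For $n\ge2$ the function
$\theta_1^3$ has positive $L^1$ distance from the affine functions on the
sphere, and the assertion follows.

Let $\mu$ be uniform on $K$, and write $v:=r^n$. Since
$2\vol(K\cap B)=\vol K+v-\vol(K\triangle B)$, we have
$$\mu(B)\le\min\Big\{1,\ v,\ \frac{1+v}2-2c\eps\Big\}\le(1-c'\eps)\,v^{s/n}$$
for some $c'>0$. The last inequality uses the first entry when $v\ge1+c\eps$,
the second when $v\le1-c\eps$, and the third otherwise. Hence
$2R_s(\mu)\ge2(1-c'\eps)^{-1/s}$, which exceeds $\diam K$ for small $\eps$.
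Thus $R(n,s)>1/2$.
\QED

\section{Upper bounds from variance and entropy}\label{S:upper}

This section bounds $C(n,s)$ from above. The strategy is as follows. A large
$s$-radius forces a large variance. Under a diameter constraint, this is
possible only if the measure is far from its reflection through its
barycenter. But when $n-s$ is small, a large $s$-radius also forces a slightly
smoothed version of the measure to have nearly Gaussian entropy, and hence to
be close to its reflection.

Let $\gamma$ denote the standard Gaussian measure,
$H(\nu):=\int\log\frac{d\nu}{d\gamma}\,d\nu\ge0$ the relative entropy, and
$W_2$ the quadratic Wasserstein distance. Write $\nu^-$ for the image of $\nu$
under $x\mapsto-x$. If $Y\sim\nu$ and $Z\sim\gamma$ are independent, let
$\nu_\tau$ be the law of
$$Y_\tau:=e^{-\tau}Y+\sqrt{1-e^{-2\tau}}\,Z,\qquad\tau>0.$$
We recall two known results. The first is Fathi's \cite[Theorem 1.1]{Fathi}.
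The second is the integrated form of Lemmas 1 and 2 of Otto and Villani
\cite{OV}.

\begin{theorem}[Transport-entropy inequalities \cite{Fathi,OV}]\label{T:known}\ \\
(a) If $\nu$ and $\nu'$ are probability measures on $\R^n$ and $\nu$ has
barycenter zero, then $W_2(\nu,\nu')^2\le2H(\nu)+2H(\nu')$.\\
(b) If $\nu$ is a compactly supported probability measure and $0<a<b$, then
$W_2(\nu_a,\nu_b)^2\le(b-a)\big(H(\nu_a)-H(\nu_b)\big)$.
\end{theorem}

Here and in the next section we need the function
\begin{equation}\label{beta}
\beta(s):=\Gamma\Big(\frac s2+1\Big)\Big(\frac{2e}s\Big)^{s/2}.
\end{equation}
It increases from $\beta(0+)=1$, since $\Gamma'(x+1)/\Gamma(x+1)>\log x$.
Stirling's formula gives $\beta(s)\le\sqrt{\pi s}\,e^{1/(6s)}\le2\sqrt s$ for
$s\ge2$. The next lemma is a Shannon-type lower bound for mutual information.
Frostman's condition was used in this way by Kawabata and Dembo \cite{KD}.

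\begin{lemma}[The $s$-radius controls entropy at all scales]\label{L:entropy}
Suppose $\int|y|^2d\nu=n$ and $R_s(\nu)>0$. Then for all $\tau>0$,
$$H(\nu_\tau)\le A+\frac{n-s}2\log\frac1{1-e^{-2\tau}},\qquad\text{where }
A:=\log\beta(s)+s\log\frac{\sqrt n}{R_s(\nu)}.$$
In particular $A\ge0$.
\end{lemma}

\pf{Proof.} Put $D:=1-e^{-2\tau}$. The mutual information $I$ of $Y$ and
$Y_\tau$ is the differential entropy of $Y_\tau$ minus that of $\sqrt DZ$.
Since $\E|Y_\tau|^2=n$, this gives $I=\frac n2\log\frac1D-H(\nu_\tau)$.

For $\lambda>0$ and $z\in\R^n$, condition \eqref{frostman} implies
$$\int e^{-\lambda|y-z|^2}d\nu(y)
=\int_0^\infty e^{-v}\,\nu\big(B(z,\sqrt{v/\lambda})\big)\,dv
\le\frac{\Gamma(s/2+1)}{\lambda^{s/2}R_s(\nu)^s}.$$
Also $\E|Y-e^{-\tau}Y_\tau|^2=D^2n+(1-D)Dn=Dn$. Now $I$ is the relative
entropy of the law of $(Y,Y_\tau)$ with respect to the product of its
marginals. The Gibbs variational inequality, with the test function
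$(y,w)\mapsto-\lambda|y-e^{-\tau}w|^2$, therefore yields
$$I\ge-\lambda Dn-\log\frac{\Gamma(s/2+1)}{\lambda^{s/2}R_s(\nu)^s}.$$
The choice $\lambda=s/(2Dn)$ gives $I\ge\frac s2\log\frac1D-A$, as required.
Letting $\tau\to\infty$ shows that $A\ge0$.
\QED

\begin{lemma}[Distance to the reflection]\label{L:reflection}
In Lemma \ref{L:entropy}, suppose also that $\nu$ has barycenter zero. Then
for $0<\eta\le1/\sqrt2$,
$$W_2(\nu,\nu^-)^2\le4(1+6\eta)^2\Big(A+(n-s)\log\frac1\eta\Big).$$
\end{lemma}

\pf{Proof.} Put $\Lambda:=A+(n-s)\log(1/\eta)$ and $\tau_j:=2^{-j}\eta^2$. We
have $1-e^{-2\tau}\ge\tau$ for $\tau\le1/2$, and
$\Lambda\ge\frac{n-s}2\log2$. So Lemma \ref{L:entropy} gives
$H(\nu_{\tau_j})\le(1+j)\Lambda$ for all $j\ge0$. Since
$W_2(\nu,\nu_{\tau_j})\to0$, Theorem \ref{T:known}(b) implies
$$W_2(\nu,\nu_{\tau_0})\le\sum_{j\ge1}W_2(\nu_{\tau_j},\nu_{\tau_{j-1}})
\le\eta\sqrt\Lambda\sum_{j\ge1}2^{-j/2}\sqrt{1+j}\le6\eta\sqrt\Lambda.$$
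The same bound holds for the reflected measures. Theorem \ref{T:known}(a)
gives $W_2(\nu_{\tau_0},\nu_{\tau_0}^-)\le2\sqrt\Lambda$, and the triangle
inequality finishes the proof.
\QED

\begin{proposition}[Upper bounds in terms of the codimension]\label{P:upper}\ \\
(a) For $n\ge2$ and $0<s\le n$ we have $C(n,s)\le2\sqrt n\cdot100^{\,n-s}$.\\
(b) For fixed $k>0$ we have $C(n,n-k)=O\big(n^{1/4}(\log n)^{k/2}\big)$ as
$n\to\infty$.
\end{proposition}

\pf{Proof.} Write $C:=C(n,s)$ and $k:=n-s$. By Theorem \ref{T:formula} there
is a measure $\mu$ with barycenter zero, $\diam\spt\mu\le2$ and
$R_s(\mu)^s=C$. Define $u$ by $\Var(\mu)=e^{2u}$. The isodiametric variance
bound \eqref{LM} gives $u\le\frac12\log2$. On the other hand, \eqref{frostman}
gives
$$\Var(\mu)=\int_0^\infty2r\,\mu(\{|x|>r\})\,dr\ge\frac s{s+2}R_s(\mu)^2,$$
and therefore
\begin{equation}\label{first}
\log C\le su+1.
\end{equation}
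If $u\le0$ then $C\le e$ and there is nothing to prove, so assume $u>0$.

Let $\nu$ be the dilate of $\mu$ by the factor $\sqrt n\,e^{-u}$. It satisfies
the hypotheses of Lemma \ref{L:reflection}, with
$$A=\log\beta(s)+su-\log C\le\log(2\sqrt n)+nu-\log C.$$
If $Y$ and $Y'$ both have law $\nu$, then $|Y-Y'|^2\le4ne^{-2u}$. By the
parallelogram identity, $\E|Y+Y'|^2\ge4n(1-e^{-2u})$, however they are
coupled. That is, $W_2(\nu,\nu^-)^2\ge4n(1-e^{-2u})$. Lemma
\ref{L:reflection} now gives
\begin{equation}\label{second}
\log C+\frac{n(1-e^{-2u})}{(1+6\eta)^2}-nu\le\log(2\sqrt n)+k\log\frac1\eta.
\end{equation}

(a) By concavity, $1-e^{-2u}\ge u/\log2$ for $0\le u\le\frac12\log2$. Take
$\eta=1/100$. Since $(1.06)^2\log2<4/5$, we obtain
\begin{equation}\label{third}
\log C+\frac{nu}4\le\log(2\sqrt n)+k\log100.
\end{equation}

(b) Since $C\ge1$, inequality \eqref{third} shows that $nu=O(\log n)$. Take
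$\eta=1/\log n$. Then
$$\frac{n(1-e^{-2u})}{(1+6\eta)^2}\ge2nu(1-u-12\eta)=2nu-O(1).$$
So \eqref{second} becomes $\log C+nu\le\frac12\log n+k\log\log n+O(1)$. By
\eqref{first}, the left side is at least $2\log C-1$.
\QED

When $s/n$ is a small positive constant, Proposition \ref{P:upper} is weaker
than \eqref{federer}. In this range we use instead the classical fact that a
convex body contains a large centrally symmetric subset \cite{Stein}.

\begin{proposition}[Proportional dimension excludes Jung's rate]\label{P:jung}
For each $\theta\in(0,1]$ there is $\eps>0$ such that $2R(n,s)^2\le1-\eps$
whenever $\theta n\le s\le n$ and $n$ is sufficiently large.
\end{proposition}

\pf{Proof.} Choose $\eps\in(0,1/25)$ with $(24\eps/(1-\eps))^{\theta/2}<1/4$.
Suppose $\mu$ has barycenter zero, $\diam\spt\mu\le\sqrt2$ and
$R_s(\mu)^2>1-\eps$. We derive a contradiction for large $n$. Put
$$G:=\{y\in\spt\mu\mid|y|^2\ge1-2\eps\},\qquad K:=\conv G.$$
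By \eqref{frostman}, $\mu(G)\ge1-\eps/2$ for large $n$. The diameter bound
gives $x\cdot y\ge-2\eps$ for $x,y\in G$, and hence for all $x,y\in K$.

We take volumes in the dimension of $K$. The convolution $1_K*1_K$ has
integral $(\vol K)^2$ and vanishes outside $2K$. So there is $p\in K$ for
which the symmetric convex set $S:=(K-p)\cap(p-K)$ satisfies
$\vol S\ge2^{-n}\vol K$.

The function $y\mapsto p\cdot y$ has $\mu$-mean zero and is at most $2$ in
absolute value on $\spt\mu$. Hence $\int_G(p\cdot y+2\eps)\,d\mu\le3\eps$. The
integrand is nonnegative, so Markov's inequality shows that
$G':=\{y\in G\mid p\cdot y\le4\eps\}$ has mass at least $1/4$. The function
$x\mapsto\mu(G'\cap(x+S))$ has integral $\mu(G')\vol S$ and vanishes outside
$K+S\subseteq2K-p$. Therefore some set $F:=G'\cap(x+S)$ has
$\mu(F)\ge4^{-n-1}$.

If $w\in S$ and $y\in G'$, then $(p\pm w)\cdot y\ge-2\eps$, so
$|w\cdot y|\le6\eps$. For $y,y'\in F$ we may take $w=(y-y')/2$, which gives
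$|y-y'|^2\le24\eps$. Condition \eqref{frostman} now implies
$4^{-n-1}\le(24\eps/(1-\eps))^{\theta n/2}$. This is false for large $n$.
\QED

\section{Lower bounds from products and cubic forms}\label{S:lower}

This section constructs measures of large $s$-radius. The term $n-s$ in
\eqref{order} comes from products of a fixed example. The term $\log n$
requires a separate construction in codimension one.

\begin{lemma}[Supermultiplicativity]\label{L:product}
If $0<s_i\le n_i$ for $i=1,2$, then
$$\frac{C(n_1+n_2,s_1+s_2)}{\beta(s_1+s_2)}\ge
\frac{C(n_1,s_1)}{\beta(s_1)}\cdot\frac{C(n_2,s_2)}{\beta(s_2)}.$$
\end{lemma}

\pf{Proof.} Put $s:=s_1+s_2$. Dilate an optimal measure for $(n_i,s_i)$ by the
factor $\sqrt{s_i/s}$. The result $\mu_i$ has $s_i$-radius
$R_i:=\sqrt{s_i/s}\,R(n_i,s_i)$, and the support of $\mu_1\otimes\mu_2$ has
diameter at most one. Applying \eqref{frostman} to $\mu_2$ and then to
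$\mu_1$, we see that the mass of a ball of radius $r$ centered at $(z_1,z_2)$
is at most
\begin{align*}
\frac1{R_2^{s_2}}\int(r^2-|x-z_1|^2)_+^{s_2/2}d\mu_1(x)
&\le\frac1{R_1^{s_1}R_2^{s_2}}\int_0^r(r^2-t^2)^{s_2/2}s_1t^{s_1-1}dt\\
&=\frac{\Gamma(s_1/2+1)\Gamma(s_2/2+1)}{\Gamma(s/2+1)}\cdot
\frac{r^s}{R_1^{s_1}R_2^{s_2}}.
\end{align*}
By \eqref{formula} and \eqref{beta}, this is the assertion.
\QED

\begin{lemma}[Jung's rate for fixed $s$]\label{L:orthant}
For each fixed $s>0$ we have $R(n,s)\to1/\sqrt2$ as $n\to\infty$.
\end{lemma}

\pf{Proof.} By Remark \ref{R:basic} we need only a lower bound, and may assume
that $s$ is an integer. Choose $N=\lfloor n/s\rfloor$ mutually orthogonal
coordinate subspaces $V_i$ of dimension $s$. Let $\mu_i$ be uniform on the
points of $V_i\cap B(0,1)$ with nonnegative coordinates, and let $\mu$ be the
average of the $\mu_i$. Then $\diam\spt\mu\le\sqrt2$, and
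$\mu_i(B(z,r))\le2^sr^s$ for every ball.

Fix $\delta\in(0,1)$ and $z\in\R^n$. For all but at most $\delta^{-2}$ indices
$i$, the projection of $z$ onto $V_i$ has length at most $\delta|z|$. For
these indices, $|x-z|^2\ge(1-\delta^2)|x|^2$ on $V_i$, so
$\mu_i(B(z,r))\le(1-\delta^2)^{-s/2}r^s$. Thus
$$\mu(B(z,r))\le\Big((1-\delta^2)^{-s/2}+\frac{2^s}{N\delta^2}\Big)r^s.$$
Let $n\to\infty$ and then $\delta\to0$.
\QED

We turn to codimension one. For the uniform measure on a sphere,
\eqref{frostman} is tight for the enclosing ball, but has slack of order
$\sqrt n$ for balls which are substantially smaller. We spend this slack by
discarding most of the sphere, so that no two remaining points are nearly
antipodal. This must be done without overloading the balls of nearly full
size. The next lemma supplies a Gaussian model for the construction. In it,
$t$ measures the saving in diameter, $h$ the slack which is spent, and $g$ the
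overload of the large balls.

\begin{lemma}[An asymmetry which translations barely detect]\label{L:block}
Let $0<\kappa<1/3$. There exist a dimension $m$, a compactly supported
probability measure $\alpha=w\gamma$ on $\R^m$ with bounded $w$, and a
polynomial $\xi$, such that
\begin{equation}\label{xi}
\xi(x)+\xi(y)\le\tfrac14|x+y|^2\qquad\text{for all }x,y\in\spt\alpha,
\end{equation}
and such that the numbers
\begin{gather*}
q:=\int|x|^2d\alpha,\qquad t:=\int\xi\,d\alpha,\qquad
h:=\int\log w\,d\alpha,\\
g:=\log\sup_{z\in\R^m}\int w(z+x)\,d\gamma(x)\ge0
\end{gather*}
satisfy $q\le m$ and $t-g>\kappa h>0$.
\end{lemma}

\pf{Proof.} {\em Step 1: a flat cubic form.} Let $p$ be a large integer. There
are signs $\sigma_{ijk}=\pm1$, for $1\le i,j,k\le p$, such that the trilinear
form $T(x',x'',x''')=\sum\sigma_{ijk}x'_ix''_jx'''_k$ has norm at most
$10\sqrt p$ on unit vectors. This is a standard net argument. The unit sphere
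of $\R^p$ has a $1/6$-net with at most $13^p$ points. For random signs,
Hoeffding's inequality shows that $|T|\le5\sqrt p$ on all triples from the
net, except with probability at most $2\cdot13^{3p}e^{-25p/2}<1$. The norm of
$T$ is at most twice its maximum over these triples.

Put $m:=3p$, and regard $P:=p^{-3/2}T$ as a cubic form on $\R^m$. By the
arithmetic-geometric mean inequality, $|P(z)|\le2|z|^3/p$. Also
$\int P^2d\gamma=1$ and $\int|\nabla P|^2d\gamma=3$. Introduce the radial
Hermite polynomials
$$Q_2:=|x|^2-m,\qquad Q_4:=|x|^4-2(m+2)|x|^2+m(m+2).$$
The functions $1,P,Q_2,Q_4$ are orthogonal in $L^2(\gamma)$, with
$\int Q_2^2d\gamma=2m$ and $\int Q_4^2d\gamma=8m(m+2)$. For $Z\sim\gamma$, the
means of $P,Q_2,Q_4$ at $z+Z$ are $P(z),|z|^2,|z|^4$. Set
$$f:=P-p^{-3/4}Q_2-p^{-5/4}Q_4.$$
Then $\int f\,d\gamma=0$ and $\int f^2d\gamma=1+O(p^{-1/2})$, while
\begin{equation}\label{negative}
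\E f(z+Z)\le\frac2p|z|^3-p^{-3/4}|z|^2-p^{-5/4}|z|^4\le0
\qquad\text{for all }z.
\end{equation}
Fix $p$ so large that $3\kappa\int f^2d\gamma<1$.

{\em Step 2: the measure.} Let $w$ be $(1+\eps f)_+$, normalized to have
$\gamma$-integral one. All limits below are as $\eps\downarrow0$. The leading
term of $f$ is a negative multiple of $|x|^4$. So $f_+$ is bounded with
compact support, and $w$ is bounded and supported in a centered ball $B_\eps$
of radius $O(\eps^{-1/4})$. We have
\begin{equation}\label{truncate}
0\le(1+\eps f)_+-(1+\eps f)\le(\eps f)^6.
\end{equation}
Hence the normalizing constant is $1+O(\eps^6)$, and for each polynomial $Q$,
\begin{equation}\label{moments}
\int Q\,d\alpha=\int Q\,d\gamma+\eps\int Qf\,d\gamma+O(\eps^6).
\end{equation}
In particular $q=m-2mp^{-3/4}\eps+O(\eps^6)\le m$ for small $\eps$.

The function $\varphi(v):=v\log v-v+1$ satisfies $0\le\varphi(v)\le(v-1)^2$
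for $v\ge0$, and $\varphi(v)\sim(v-1)^2/2$ as $v\to1$. Dominated convergence
gives
$$h=\int\varphi(w)\,d\gamma=\frac{\eps^2}2\Big(\int f^2d\gamma+o(1)\Big).$$

Next we show that $g=O(\eps^3)$. If $|z|\le\eps^{-1/8}$, then
\eqref{negative} and \eqref{truncate} give
$$\E(1+\eps f(z+Z))_+\le1+\eps^6\,\E f(z+Z)^6=1+O(\eps^3).$$
If $|z|>\eps^{-1/8}$, we use $(1+\eps f)_+\le1+\eps f_+$. Since $f_+$ has
compact support, $\E f_+(z+Z)$ is smaller than any power of $\eps$, uniformly
over these $z$.

{\em Step 3: the polynomial $\xi$.} Put $u:=\eps P/3$, and let
$\Lambda=O(\eps^{3/4})$ be the maximum of $\|\nabla^2u\|$ on $B_\eps$. Since
$u$ is odd, Taylor's theorem at $x$ shows that for $x,y\in B_\eps$,
\begin{align*}
u(x)+u(y)=u(x)-u(-y)&\le\nabla u(x)\cdot(x+y)+\frac\Lambda2|x+y|^2\\
&\le\frac{|\nabla u(x)|^2}{1-2\Lambda}+\frac14|x+y|^2.
\end{align*}
Averaging this with the same inequality for $(y,x)$ proves \eqref{xi} for
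$$\xi:=u-\frac{|\nabla u|^2}{2(1-2\Lambda)}.$$
By \eqref{moments},
$t=\eps^2(\frac13-\frac3{18}+o(1))=\eps^2(\frac16+o(1))$. Hence
$(t-g)/h\to(3\int f^2d\gamma)^{-1}>\kappa$, and any sufficiently small $\eps$
will do.
\QED

\begin{proposition}[Lower bound in codimension one]\label{P:lower}
$$\liminf_{n\to\infty}\frac{\log C(n,n-1)}{\log n}\ge\frac16.$$
\end{proposition}

\pf{Proof.} Fix $\kappa\in(0,1/3)$, the objects of Lemma \ref{L:block}, and a
small $\delta\in(0,q)$. For large $n$ put
$$N:=\Big\lfloor\frac{\log n}{2(h+\delta)}\Big\rfloor,\qquad\ell:=Nm,\qquad
s:=n-1,\qquad d:=s-\ell.$$
Let $\Omega\subseteq\R^\ell$ consist of those
$x=(x_1,\dots,x_N)\in(\spt\alpha)^N$ for which
$$\big||x|^2-Nq\big|\le N\delta,\qquad\sum_i\xi(x_i)\ge N(t-\delta),\qquad
\prod_iw(x_i)\le e^{N(h+\delta)}.$$
By the law of large numbers, $\alpha^{\otimes N}(\Omega)\ge1/2$ for large $n$.
Let $\mu'$ be $\alpha^{\otimes N}$ conditioned on $\Omega$. Let $\mu''$ be
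uniform on the sphere of radius $\sqrt d$ in $\R^{d+1}$. Our example is
$\mu:=\mu'\otimes\mu''$ on $\R^n$.

{\em Step 1: the diameter.} For $x,y\in\Omega$, summing \eqref{xi} gives
$|x+y|^2\ge8N(t-\delta)$. By the parallelogram identity,
$|x-y|^2\le4N(q-2t+3\delta)$. So $\Delta:=\frac12\diam\spt\mu$ satisfies
$\Delta^2\le d+N(q-2t+3\delta)$. Since $s/d=1+\ell/d$ and $N\ell/d\to0$, for
large $n$ we have
\begin{equation}\label{diameter}
\Delta^s\le2d^{s/2}\exp\Big(\frac N2(q-2t+3\delta)\Big).
\end{equation}

{\em Step 2: Gaussian integrals of $\mu'$.} For $v>0$ define
$$\Phi(v):=\sup_{z\in\R^\ell}\int e^{-|x-z|^2/(2v)}d\mu'(x),\qquad
\Theta:=e^{-N(q-\delta)/2}.$$
On $\Omega$ we have $e^{-|x|^2/2}\le\Theta$ and $\prod_iw(x_i)\le\sqrt n$. So
the Lebesgue density of $\mu'$ is at most $2\sqrt n\,\Theta(2\pi)^{-\ell/2}$,
and
\begin{equation}\label{small}
\Phi(v)\le2\sqrt n\,\Theta\,v^{\ell/2}\qquad\text{for all }v>0.
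\end{equation}
Also $e^{-|x-z|^2/2}\le\Theta e^{z\cdot x-|z|^2/2}$ on $\Omega$, and
$$\int e^{z\cdot x-|z|^2/2}d\alpha^{\otimes N}(x)
=\prod_i\int w(z_i+x_i)\,d\gamma(x_i)\le e^{Ng}.$$
Thus $\Phi(1)\le2e^{Ng}\Theta$. For $v\ge1$, Jensen's inequality gives
$$\Phi(v)\le\Phi(1)^{1/v}\le2e^{Ng}\,\Theta\cdot\Theta^{1/v-1}
\le2e^{Ng}\,\Theta\,v^{\ell/2},$$
because $1-1/v\le\log v$ and $N(q-\delta)\le\ell$. For $1-1/\ell\le v\le1$ we
have $\Phi(v)\le\Phi(1)$ and $v^{\ell/2}\ge1/2$. Altogether,
\begin{equation}\label{large}
\Phi(v)\le4e^{Ng}\,\Theta\,v^{\ell/2}\qquad\text{for all }v\ge1-1/\ell.
\end{equation}

{\em Step 3: the mass of a ball.} A ball of radius $\rho<1$ meets the unit
sphere of $\R^{d+1}$ within a cap of angular radius $\arcsin\rho$. The area of
this cap is
$$\rho^d\int_{\{y\in\R^d\,\mid\,|y|\le1\}}(1-\rho^2|y|^2)^{-1/2}dy.$$
The integral is at most the area of a hemisphere. It is also at most
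$(1-\rho^2)^{-1/2}$ times the volume of the unit $d$-ball, and that volume is
at most $d^{-1/2}$ times the area of the sphere. So for every $\rho>0$, a ball
of radius $\rho$ covers a fraction at most $\rho^d\chi(\rho^2)$ of the sphere,
where $\chi$ is the nondecreasing function
$$\chi(v):=\min\big\{1,\ (d(1-v))^{-1/2}\big\}\ \text{ for }v<1,\qquad
\chi(v):=1\ \text{ for }v\ge1.$$
Let $B\subseteq\R^n$ be a ball with center $(z',z'')$ and radius $r$, and put
$v:=r^2/d$. By Fubini's theorem,
$$\mu(B)\le\chi(v)\int\Big(v-\frac{|x-z'|^2}d\Big)_+^{d/2}d\mu'(x)
\le\chi(v)\,v^{d/2}\,\Phi(v).$$
If $v\le1-1/\ell$, we use $\chi(v)\le\sqrt{\ell/d}$ and \eqref{small}.
Otherwise we use $\chi\le1$ and \eqref{large}. Since $g\ge0$ and $n/d\to1$, in
both cases
$$\mu(B)\le4\sqrt\ell\,e^{Ng}\,\Theta\,(r^2/d)^{s/2}$$
for large $n$. Combining this with \eqref{formula} and \eqref{diameter} gives
$$C(n,n-1)\ge\Big(\frac{R_s(\mu)}\Delta\Big)^s\ge
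\frac{e^{N(t-g-2\delta)}}{8\sqrt\ell}.$$
The limit inferior in the proposition is therefore at least
$(t-g-2\delta)/(2h+2\delta)$. Let $\delta\to0$ and then $\kappa\to1/3$.
\QED

We can now assemble the two remaining theorems.
\medskip

\pf{Proof of Theorem \ref{T:codim}:} The upper bound is Proposition
\ref{P:upper}(b). Since $R(n,s)$ is nonincreasing in $s$, we have
$C(n,n-k)\ge C(n,n-1)^{(n-k)/(n-1)}$. Proposition \ref{P:lower} then gives the
lower bound.
\QED

\pf{Proof of Theorem \ref{T:order}:} (a) The upper bound follows from
\eqref{federer} when $s\le n/2$, and from Proposition \ref{P:upper}(a) when
$s\ge n/2$.

For the lower bound, there is $c>0$ such that $\log C(n,n-1)\ge c\log n$ for
all $n\ge2$. This follows from Proposition \ref{P:lower} for large $n$, and
from Theorem \ref{T:equality}(b) for the finitely many others. By monotonicity
in $s$,
\begin{equation}\label{logterm}
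\log(2R(n,s))\ge\frac{c\log n}n\qquad\text{for }0<s\le n-1.
\end{equation}
Since $\beta(6)=6(e/3)^3<8$, Lemma \ref{L:orthant} provides a fixed $m>6$ with
$\lambda:=C(m,6)/\beta(6)>1$. Put $j:=\lfloor(n-s)/m\rfloor$ and
$s':=6j+(n-jm)$, so that $s\le s'\le n$. Apply Lemma \ref{L:product} to $j$
copies of the pair $(m,6)$ and one copy of $(n-jm,n-jm)$. As $\beta$ is
increasing, this gives $C(n,s')\ge\lambda^j$. Hence
\begin{equation}\label{linearterm}
\log(2R(n,s))\ge\log(2R(n,s'))\ge
\Big\lfloor\frac{n-s}m\Big\rfloor\frac{\log\lambda}n.
\end{equation}
Together, \eqref{logterm} and \eqref{linearterm} give
$\log(2R(n,s))\ge c_1(n-s+\log n)/n$ for a universal $c_1>0$. Multiplying by
$s$ proves the lower bound in \eqref{order}.

(b) Recall that $C(n,s)^{1/s}=2R(n,s)\in[1,\sqrt2]$. The second equivalence
follows from (a), together with $R(n,s)\le R(n,n-1)$ for $s\ge n-1$. If
$2R(n,s)\to\sqrt2$, then $s/n\to0$ by Proposition \ref{P:jung}.

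Conversely, suppose $s/n\to0$, and let $1<b<\sqrt2$. We have
$\beta(s_0)^{1/s_0}\to1$ as $s_0\to\infty$. So Lemma \ref{L:orthant} provides
$s_0$ and $m\ge s_0$ with $C(m,s_0)/\beta(s_0)\ge b^{s_0}$. With
$j:=\lfloor n/m\rfloor$, Lemma \ref{L:product} gives $2R(jm,js_0)\ge b$. For
large $n$ we have $s\le js_0$, and then $2R(n,s)\ge b$ by Remark
\ref{R:basic}.
\QED

\begin{thebibliography}{99}

\bibitem{Besicovitch} A.~S. Besicovitch,
On the fundamental geometrical properties of linearly measurable plane sets of
points, {\em Math. Ann.} 98 (1928), 422--464.

\bibitem{BCH} A.~Burchard, R.~Choksi and E.~Hess-Childs,
On the strong attraction limit for a class of nonlocal interaction energies,
{\em Nonlinear Anal.} 198 (2020), 111844.

\bibitem{CL} C.~Clark and R.~S. Laugesen,
Brunn--Minkowski inequalities for Riesz capacity in all dimensions,
arXiv:2611.19258.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy,
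{\em Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{Fathi} M.~Fathi,
A sharp symmetrized form of Talagrand's transport-entropy inequality for the
Gaussian measure, {\em Electron. Commun. Probab.} 23 (2018), no.~81.

\bibitem{Federer} H.~Federer,
{\em Geometric Measure Theory}, Springer, 1969.

\bibitem{Jung} H.~Jung,
\"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst,
{\em J. Reine Angew. Math.} 123 (1901), 241--257.

\bibitem{KD} T.~Kawabata and A.~Dembo,
The rate-distortion dimension of sets and measures,
{\em IEEE Trans. Inform. Theory} 40 (1994), 1564--1572.

\bibitem{LimMcCann} T.~Lim and R.~J. McCann,
Geometrical bounds for the variance and recentered moments, arXiv:2001.11851.

\bibitem{MPP} F.~Maggi, M.~Ponsiglione and A.~Pratelli,
Quantitative stability in the isodiametric inequality via the isoperimetric
inequality, {\em Trans. Amer. Math. Soc.} 366 (2014), 1141--1160.

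\bibitem{Mattila} P.~Mattila,
{\em Geometry of Sets and Measures in Euclidean Spaces},
Cambridge University Press, 1995.

\bibitem{OV} F.~Otto and C.~Villani,
Generalization of an inequality by Talagrand and links with the logarithmic
Sobolev inequality, {\em J. Funct. Anal.} 173 (2000), 361--400.

\bibitem{Stein} S.~K. Stein,
The symmetry function in a convex body,
{\em Pacific J. Math.} 6 (1956), 145--148.

\end{thebibliography}

\end{document}
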